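\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{proof}{\noindent\emph{Proof}\par\noindent}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Message Reordering and Size-Independent Attitude Consensus of Spacecraft Formations subject to Random Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when one linear attitude consensus law without absolute damping can serve spacecraft formations of every size. Each spacecraft compares its current attitude-plus-rate signal with the delayed signals of its neighbors and applies a locally stabilizing time-invariant compensator to the difference. The link delays are positive, bounded, stationary, of finite memory, independent across links, and identically distributed up to constant offsets. If they preserve the order of messages, every such controller fails to achieve mean-square consensus on all sufficiently long directed rings. If they reorder messages with positive probability, one controller achieves exponential consensus, almost surely and in mean square, on every rooted graph whose round-trip times are at least twice the memory of the delays. When the delay rate is bounded, a proportional-derivative law suffices, and reordering means that $\dot\tau>1$ with positive probability. The same dichotomy holds for mean-square string stability, without the finite-memory assumption.
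\end{abstract}

\section{Introduction}
A consensus law is most useful when it can be tuned once and kept as the formation grows. For second-order agents that feed back only their disagreement with their neighbors \cite{ren}, this is known to be difficult. With fixed gains, long directed rings are unstable; see \cite{tegling} and its references. A dynamic compensator does not help, because Bode's complementary sensitivity integral \cite{middleton} forces each agent to amplify some frequency \cite{seiler}. An impossibility result for nonlinear controllers, with disturbances acting on all agents, is given in \cite{farnam}. The usual remedies change the architecture. They add absolute damping, which also gives robustness to delays \cite{munz,abdessameud}, or they compose several first-order protocols \cite{hansson}.

Nair and Subbarao \cite{nair} apply the relative law to spacecraft attitudes on a directed graph. In their model a spacecraft knows its own state at once, whereas its neighbors' states arrive with asymmetric, time-varying delays. They observe that the disagreement then no longer obeys a closed system of equations. Their example also allows $|\dot\tau|\le2$ on one link, so that older data can arrive after newer data. Stability analysis normally treats such fast variation as harmful \cite{kao}.

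Random delays in rings and strings have been studied through moment equations \cite{qin1,qin2} and Lyapunov conditions \cite{aguilera}, which test a given controller. For additive channel noise, the string stability condition is essentially the noise-free one \cite{vargas}. It is also known that distributed delays can stabilize coupled oscillators \cite{atay} and that a rapidly varying delay acts like a distributed one \cite{michiels}. To the best of our knowledge, it has not been determined which delay processes are subject to the Bode obstruction.

This paper answers that question for the architecture of \cite{nair}, with an arbitrary locally stabilizing compensator. The links are independent, and their delays are positive, bounded, stationary and identically distributed up to constant offsets.
\begin{itemize}
\item If the links preserve order, every controller amplifies energy exponentially along a string. If the delays also have finite memory, every controller fails in mean square on all long rings (Theorem~\ref{th:order}).
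\item If the links reorder, however rarely, some controller is mean-square string stable. Under finite memory, it achieves exponential consensus on every rooted graph whose round trips last at least twice the memory (Theorem~\ref{th:reorder}).
\item If the links reorder and $|\dot\tau|$ is bounded, the law of \cite{nair} multiplied by any sufficiently large gain has the same properties (Theorem~\ref{th:pd}).
\end{itemize}

The reason is that a random delay moves signal energy between frequencies according to a Markov kernel. We show that this kernel preserves the measure $d\omega/\omega^2$ in Bode's integral exactly when the link preserves order. In that case Jensen's inequality, used as in the Donsker--Varadhan bound for a principal eigenvalue \cite{dv}, turns the integral into exponential growth. Otherwise the lack of invariance yields a weight for a small-gain argument.

\section{Problem Formulation}
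\subsection{Modified Rodrigues Parameters}
A spacecraft with Modified Rodrigues Parameters (MRP) $\bm\sigma$, angular velocity $\bm\Omega$, inertia $\bm J$ and torque $\bm T$ obeys
\[
\dot{\bm\sigma}=\bm B(\bm\sigma)\bm\Omega,\qquad
\bm J\dot{\bm\Omega}=-\bm\Omega\times\bm J\bm\Omega+\bm T,
\]
where $4\bm B=(1-|\bm\sigma|^2)I+2[\bm\sigma\times]+2\bm\sigma\bm\sigma^T$. This matrix is invertible for every $\bm\sigma\in\mathbb R^3$. As in \cite{nair}, we use one MRP chart and measure consensus in it.

\subsection{Feedback Linearization}
The torque $\bm T=\bm\Omega\times\bm J\bm\Omega+\bm J\bm B^{-1}(\bm v-\dot{\bm B}\bm\Omega)$ uses only the spacecraft's own state and gives $\ddot{\bm\sigma}=\bm v$. The control law below treats the three components separately, so we write $x_j$ for one component of the MRP of spacecraft $j$.

\subsection{Consensus of Spacecraft Formation}
A \emph{network} is a finite directed graph without self-loops that contains a rooted spanning tree. Link $e$ has sender $e^-$, receiver $e^+$ and weight $a_e>0$, with $\sum_{e^+=j}a_e=1$ for every $j$. Its delay is
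\[
\tau_e(t)=c_e+\theta_e(t),
\]
where the constants $c_e\ge0$ are arbitrary. The first assumption below is always in force. The other two are invoked where needed.
\begin{itemize}
\item[(A1)] The $\theta_e$ are independent copies of a strictly stationary process $\theta$ with right-continuous paths and values in $[h_0,h]$, where $h_0>0$.
\item[(A2)] The process has memory $\ell>0$: $(\theta(t))_{t\le0}$ and $(\theta(t))_{t\ge\ell}$ are independent.
\item[(A3)] Along every directed cycle, $\sum_e(c_e+h_0)\ge2\ell$.
\end{itemize}
Condition (A3) holds for all long rings. If $h_0\ge\ell$, it holds for every network.

Two messages read at times $0$ and $r$ were sent a time
\[
X_r=r-\theta(r)+\theta(0)
\]
apart. Stationarity gives $\E X_r=r$. The delay \emph{preserves order} if $X_r\ge0$ almost surely for every $r>0$, that is, if $t-\theta(t)$ is nondecreasing. Otherwise it \emph{reorders}.

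Initial histories are deterministic and continuous. By linearity they may be taken complex. A network achieves \emph{mean-square consensus} if
\[
\E|x_j(t)-x_l(t)|^2+\E|\dot x_j(t)-\dot x_l(t)|^2\to0
\]
for all $j,l$ and all histories. It achieves \emph{exponential consensus} if, for every history, there are $\alpha>0$ and random variables $x_\infty$ and $Z$ with $\E Z^2<\infty$ and
\[
|x_j(t)-x_\infty|+|\dot x_j(t)|\le Ze^{-\alpha t}\qquad\text{for all $j$ and }t\ge0.
\]
This implies both almost sure and mean-square consensus.

\subsection{Control Law}
Each spacecraft applies
\begin{equation}\label{law}
y_j=x_j+\gamma\dot x_j,\qquad
u_j(t)=\sum_{e^+=j}a_e\,y_{e^-}(t-\tau_e(t)),\qquad
\ddot x_j=K\,(u_j-y_j).
\end{equation}
Here $\gamma>0$ and $K$ is a proper real rational compensator. The law of \cite{nair} is the case $K=1$. We call $(K,\gamma)$ a \emph{controller} if the loop of a single spacecraft, with $u_j$ as an external input, is internally stable. Its transfer function from $u_j$ to $y_j$ is then stable and strictly proper, and
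\begin{equation}\label{G}
G(s)=\frac{K(s)(1+\gamma s)}{s^2+K(s)(1+\gamma s)},\qquad G(0)=1,\quad G'(0)=0.
\end{equation}

We also consider the \emph{string} $1\to2\to3\to\cdots$ with zero histories and a deterministic input $u_1\in L_2[0,\infty)$. Its amplification is
\[
\mathcal A_n=\sup_{u_1\ne0}\ \E\|y_n\|_2^2/\|u_1\|_2^2.
\]
The controller is \emph{mean-square string stable} if $\sup_n\mathcal A_n<\infty$.

\section{Stability Analysis}
Let $\mu$ be the law of $\theta(0)$, and put
\[
M(s)=\E e^{-s\theta(0)},\qquad z(s)=G(s)M(s),\qquad q(\omega)=1-|M(i\omega)|^2.
\]
Then $0\le q\le\min(1,h^2\omega^2)$. In frequency integrals, transfer functions are evaluated at $s=i\omega$ and the range is $\mathbb R$. The constant $C$ may change from line to line.

\subsection{Time Domain Approach}
The \emph{mean network} is obtained by replacing $y_{e^-}(t-\tau_e(t))$ in \eqref{law} by $\int y_{e^-}(t-c_e-v)\,\mu(dv)$. Set
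\[
H_{lj}(s)=\sum_{e:\,j\to l}a_ee^{-sc_e},\qquad R=(I-zH)^{-1}.
\]
In the mean network, a signal added to $u_j$ reaches $y_l$ through $GR_{lj}$. Let $\Phi_{lj}(t)$ be the corresponding impulse response. Call the network \emph{mean-stable} if the only zero of $\det(I-zH)$ in $\re s\ge0$ is a simple zero at $0$.

\begin{lemma}\label{lem:mean}
If $|z(i\omega)|<1$ for all $\omega\ne0$, every network is mean-stable. In a mean-stable network there is $\alpha>0$ such that the outputs of every solution of the mean network tend to a common constant with error $O(e^{-2\alpha t})$. Moreover
\[
|\Phi(t)-\Phi_\infty|+|\dot\Phi(t)|\le Ce^{-2\alpha t},
\]
where $\Phi_\infty$ has identical rows.
\end{lemma}
\begin{proof}
By the maximum principle, $|z|<1$ on $\{\re s\ge0\}\setminus\{0\}$. The absolute row sums of $H$ are at most $1$ there, so $I-zH$ is invertible. Since the graph is rooted, $1$ is a simple eigenvalue of the stochastic matrix $H(0)$, with a left eigenvector $\pi\ge0$. By \eqref{G}, the derivative of the determinant at $0$ is a nonzero multiple of $\sum_e\pi_{e^+}a_e\E\tau_e>0$.

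The mean network is an autonomous retarded equation. Its characteristic function is $\det(I-zH)$ times a Hurwitz polynomial. Under mean-stability, the spectral decomposition for such equations \cite[Ch.~7]{hale} shows that every solution, including the fundamental solution, tends exponentially to an equilibrium. By the equation, its derivative decays at the same rate. At an equilibrium $y=H(0)y$, so all outputs agree.
\end{proof}

Define the fluctuation of a signal $w$ on link $e$ by
\[
(\Delta_ew)(t)=w(t-\tau_e(t))-\int w(t-c_e-v)\,\mu(dv).
\]
Let $y^0$ be the output of the mean network with the given history. For $m\ge1$ and $t\ge0$, put
\begin{equation}\label{expansion}
n^m_e(t)=(\Delta_ey^{m-1}_{e^-})(t),\qquad
y^m_l(t)=\sum_ea_e\int_0^t\Phi_{le^+}(t-t')\,n^m_e(t')\,dt',
\end{equation}
and let both vanish for $t<0$. Since $y^m(t)=0$ for $t\le(m-1)h_0$, the sum $y=\sum_{m\ge0}y^m$ is locally finite. By variation of constants it is the output of \eqref{law}.

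Let $\kappa_r$ be the joint law of $(\theta(r),\theta(0))$ minus $\mu\otimes\mu$. Both of its marginals vanish. Under (A2), $\kappa_r=0$ for $|r|\ge\ell$.

\begin{lemma}[Orthogonal expansion]\label{lem:orth}
Assume (A2) and (A3). The processes $n^m_e$ have mean zero and are uncorrelated for distinct pairs $(e,m)$. For $t,t'\ge0$ and $w=y^{m-1}_{e^-}$,
\begin{equation}\label{cov}
\E\,n^m_e(t)\overline{n^m_e(t')}
=\iint\E\big[w(t-c_e-v)\overline{w(t'-c_e-v')}\big]\,\kappa_{t-t'}(dv,dv').
\end{equation}
If the network is mean-stable, there is a deterministic $C$ such that, for $m\ge1$ and almost all $t\ge0$,
\begin{equation}\label{crude}
|n^m_e(t)|+|\dot y^m_l(t)|+|y^m_j(t)-y^m_l(t)|\le C^me^{-\alpha t}.
\end{equation}
\end{lemma}
\begin{proof}
Give link $e$ the length $c_e+h_0$, and let $\mathrm{dist}$ be the directed distance. We have $\Phi_{lj}(t)=0$ for $t<\mathrm{dist}(j,l)$. By induction, $y^m_l(t)$ depends on $\theta_e$ only up to time $t-\mathrm{dist}(e^+,l)$. Hence the segment of $y^{m-1}_{f^-}$ that enters $n^m_f(t)$ depends on $\theta_e$ only up to time $t-D(e,f)$, where
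\[
D(e,f)=\mathrm{dist}(e^+,f^-)+c_f+h_0.
\]
By (A3), $D(e,e)\ge2\ell$ and $D(e,f)+D(f,e)\ge2\ell$.

Let $\mathcal F_e(t)$ be generated by $\theta_e$ up to time $t$ and by the entire paths of the other delays. The variable $\theta_e(t)$ is independent of $\mathcal F_e(t-\ell)$, so
\[
\E[n^m_e(t)\mid\mathcal F_e(t-\ell)]=0.
\]
Suppose $e\ne f$. Then $t'-D(e,f)\le t-\ell$ or $t-D(f,e)\le t'-\ell$. In the first case $n^{m'}_f(t')$ is $\mathcal F_e(t-\ell)$-measurable, and so is uncorrelated with $n^m_e(t)$. The second case is symmetric. The same argument applies when $e=f$ and $|t-t'|\ge\ell$.

Suppose $e=f$ and $t-\ell<t'\le t$. Both signal segments are then $\mathcal F_e(t-2\ell)$-measurable, hence independent of $(\theta_e(t),\theta_e(t'))$. This proves \eqref{cov}, and also its analogue for two orders $m\ne m'$, with $y^{m-1}$ and $y^{m'-1}$ on the right. That right side vanishes by induction on $\min(m,m')$, since $y^0$ is deterministic and the other $y^m$ have mean zero.

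Finally, $|\Delta_ew(t)|\le h\sup_{[t-c_e-h,t]}|\dot w|$. Lemma~\ref{lem:mean} bounds $n^1$, and \eqref{crude} follows from that lemma and \eqref{expansion} by induction.
\end{proof}

\subsection{Frequency Domain Approach}
For fixed $\omega$, the process $e^{i\omega t}(e^{-i\omega\theta(t)}-M(i\omega))$ is centered, wide-sense stationary and mean-square continuous. Let $p(\omega,d\nu)$ be its spectral measure. It has mass $q(\omega)$, and
\begin{equation}\label{p}
\int e^{i\nu r}p(\omega,d\nu)=\E e^{i\omega X_r}-|M(i\omega)|^2e^{i\omega r}
=e^{i\omega r}\iint e^{-i\omega(v-v')}\kappa_r(dv,dv').
\end{equation}
Under (A2), Fourier inversion shows that it has a density bounded by $\ell q(\omega)/\pi$. Write
\[
(p\varphi)(\omega)=\int\varphi(\nu)\,p(\omega,d\nu),\qquad \cP\varphi=(1-q)\varphi+p\varphi.
\]
Thus $\cP$ is a Markov kernel with characteristic function $r\mapsto\E e^{i\omega X_r}$. By L\'evy's continuity theorem it preserves bounded continuous functions. For $\psi_r(\omega)=1-\cos\omega r$ we have
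\begin{equation}\label{psi}
\cP\psi_r(\omega)=\E(1-\cos\omega X_r).
\end{equation}

\begin{lemma}[Transport of energy]\label{lem:transport}
Let $Q\varphi=|G|^2\cP\varphi$. Then $\mathcal A_n=\sup_\omega(Q^n1)(\omega)$.

In a mean-stable network satisfying (A2) and (A3), let $S^m_e=\E|\hat n^m_e|^2/2\pi$, where the hat denotes the Fourier transform. The Fourier transform of $S^m_e$ is supported in $[-\ell,\ell]$. For $m\ge1$ and Borel $\varphi\ge0$,
\begin{equation}\label{recursion}
\int\varphi\,S^{m+1}_f\,d\omega=\sum_ea_e^2\int(p\varphi)\,|G|^2|R_{f^-e^+}|^2S^m_e\,d\omega.
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be deterministic with $w\in L_2$ or $\dot w\in L_2$. In the second case $\hat w$ means the transform of $\dot w$ divided by $i\omega$. Since $\kappa_r$ has zero marginals, we may replace $w(\cdot-v)$ by the $L_2$ function $w(\cdot-v)-w$ when computing the covariance of $\Delta_ew$. Plancherel's theorem and \eqref{p} then give
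\[
\int\E\,\Delta_ew(t+r)\overline{\Delta_ew(t)}\,dt
=\frac1{2\pi}\int|\hat w(\omega)|^2\int e^{i\nu r}p(\omega,d\nu)\,d\omega.
\]
By uniqueness of Fourier transforms,
\[
\E\int\varphi\,|\widehat{\Delta_ew}|^2\,d\omega=\int(p\varphi)\,|\hat w|^2\,d\omega.
\]
For $w\in L_2$, adding the mean part gives the same identity for $w(t-\tau_e(t))$, with $\cP$ in place of $p$.

In a string each link is independent of its input, so $2\pi\E\|y_n\|_2^2=\int(Q^n1)|\hat u_1|^2d\omega$. The function $Q^n1$ is even and continuous, which proves the first claim. In a network, \eqref{cov} gives the support statement and allows the same computation with $w=y^m_{f^-}$. By Lemma~\ref{lem:orth}, $\E|\hat w|^2=2\pi\sum_ea_e^2|GR_{f^-e^+}|^2S^m_e$.
\end{proof}

\begin{lemma}[Complementary sensitivity integral \cite{middleton,seiler}]\label{lem:bode}
Let $F$ be a stable proper real rational function with $F(0)=1$. Then
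\[
\int\ln|F(i\omega)|^2\,\frac{d\omega}{\omega^2}\ge2\pi F'(0),
\]
with equality if $F$ has no zero in $\re s\ge0$.
\end{lemma}

The next lemma connects this integral with the order of messages. Put
\[
\lambda(\omega)=\frac{q(\omega)}{\omega^2}\le\frac{C}{1+\omega^2},\qquad
\Gamma=\frac{q|G|^2}{1-|z|^2}.
\]
In a string, $\Gamma(\omega)$ is the total energy that leaves frequency $\omega$ per unit injected there.

\begin{lemma}\label{lem:key}
\begin{itemize}
\item[(a)] For $r>0$, $\int(\cP\psi_r-\psi_r)\,\omega^{-2}d\omega=\pi(\E|X_r|-r)$.
\item[(b)] The delay preserves order if and only if $\int(p\varphi)\,\omega^{-2}d\omega=\int\varphi\lambda\,d\omega$ for all bounded Borel $\varphi$.
\item[(c)] Suppose that a controller satisfies $|z(i\omega)|\le1$ for all $\omega$. Then $0<q<1$ almost everywhere, $\lambda\ln(1-|z|)$ and $\lambda\ln\Gamma$ are integrable, and $\int\lambda\ln\Gamma\,d\omega>0$.
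\end{itemize}
\end{lemma}
\begin{proof}
(a) Use \eqref{psi} and $\int(1-\cos\omega a)\,\omega^{-2}d\omega=\pi|a|$.

(b) The two sides define finite even measures of equal mass. They coincide if and only if they agree on every $\psi_r$. Since $\cP\psi_r-\psi_r=p\psi_r-q\psi_r$, part (a) shows that this means $\E|X_r|=r=\E X_r$ for all $r>0$.

(c) Lemma~\ref{lem:bode}, \eqref{G} and strict properness give $\sup|G(i\omega)|>1$, so $q\not\equiv0$. The functions $q$, $1-q$ and $1-|z|^2$ are therefore real analytic and not identically zero. The last tends to $1$ at infinity, so it has finitely many zeros, each of finite order. Together with $q\le\min(1,h^2\omega^2)$, this proves the integrability claims.

Now $|G|^{-2}=q\,\Gamma^{-1}+(1-q)\cdot1$. Concavity of the logarithm gives $q\ln\Gamma\ge\ln|G|^2$. The inequality is strict where $0<q<1$ and $|G|\notin\{0,1\}$, which is almost everywhere. Divide by $\omega^2$, integrate, and apply Lemma~\ref{lem:bode}.
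\end{proof}

We can now show that no controller scales over order-preserving links.

\begin{theorem}\label{th:order}
Assume (A1), let the delay preserve order, and fix any controller.
\begin{itemize}
\item[(a)] There is $\varrho>1$ such that $\mathcal A_n\ge\varrho^n$ for all $n$.
\item[(b)] If (A2) holds, then for all sufficiently large $N$ the directed ring of $N$ spacecraft with $c_e=0$ does not achieve mean-square consensus.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\varrho$ be the spectral radius of the positive operator $Q$ on bounded continuous functions. Then $\mathcal A_n=\|Q^n\|\ge\varrho^n$. Suppose $\varrho\le1$. Since $Q^n1\ge|z|^{2n}$, we have $|z|\le1$. For $b>1$, the function $V=\sum_{n\ge0}b^{-n}Q^n1$ is bounded and satisfies $V\ge1$ and $QV\le bV$. The last inequality reads $|G|^2pV\le(b-|z|^2)V$. Lemma~\ref{lem:key}(b) and Jensen's inequality give
\[
0=\int(p\ln V-q\ln V)\frac{d\omega}{\omega^2}
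\le\int\lambda\ln\frac{pV}{qV}\,d\omega
\le\int\lambda\ln\frac{b-|z|^2}{q|G|^2}\,d\omega.
\]
As $b\downarrow1$, the right side tends to $-\int\lambda\ln\Gamma\,d\omega<0$, a contradiction.

(b) Take $N\ge\max(2,2\ell/h_0)$, so that (A3) holds. On the ring,
\[
\det(I-zH)=1-z^N,\qquad R_{lj}=\frac{z^{(l-j)\bmod N}}{1-z^N}.
\]
A signal added to $u_j$ reaches $y_j-y_{j+1}$ through
\[
W=\frac{G}{1+z+\dots+z^{N-1}}.
\]
It suffices to find a history for which $\E\sum_j|y_j-y_{j+1}|^2$ does not tend to zero. If $z(s_0)=\zeta$ with $\zeta^N=1$ and $\re s_0\ge0$, the mean network has a solution with
\begin{equation}\label{mode}
\E y_j(t)=y^0_j(t)=\zeta^je^{s_0t}.
\end{equation}
When $\zeta\ne1$, this rules out consensus.

\emph{Case 1: $\sup|z(i\omega)|>1$.} Since $z\to0$ as $\re s\to\infty$, we have $|z|=1$ at some point of the open right half-plane. By the open mapping theorem, the image of that half-plane contains an arc of the unit circle. For every large $N$ the arc contains an $N$th root of unity $\zeta\ne1$, and \eqref{mode} applies.

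In the remaining cases $|z|\le1$, so $\theta(0)$ is not deterministic, by Lemma~\ref{lem:key}(c). We claim that $q(\omega)>0$ for all $\omega\ne0$. Otherwise $\theta$ takes its values in a translate of a lattice. For $r>0$ smaller than the lattice spacing, $X_r\ge0$ forces $\theta(r)\le\theta(0)$, and stationarity forces equality. Then $\theta(\ell)=\theta(0)$, and (A2) makes $\theta(0)$ deterministic. This proves the claim.

\emph{Case 2: $|z|\le1$ and the ring is not mean-stable.} The zero of $1-z^N$ at $0$ is simple, and there is none in $\re s>0$. So there is a zero $i\omega_0\ne0$. By \eqref{mode}, we may assume that $z=1$ at every imaginary zero. The denominator of $W$ then has no zero in $\re s\ge0$. By the Paley--Wiener resolvent theorem \cite[Ch.~2]{gls}, $W$ has an integrable impulse response.

Choose $y^0_j=e^{i\omega_0t}$, so that $n^1_e(t)=e^{i\omega_0t}(e^{-i\omega_0\theta_e(t)}-M(i\omega_0))$ for $t\ge0$. Keeping one term of the orthogonal expansion gives
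\[
\liminf_{t\to\infty}\E|y_1(t)-y_2(t)|^2\ge\int|W(i\nu)|^2p(\omega_0,d\nu).
\]
This is positive, because $p(\omega_0,\cdot)$ has a density and positive mass.

\emph{Case 3: $|z|\le1$ and the ring is mean-stable.} Take the history $x_j(t)=t$ for all $j$. Since $\theta(0)$ is not deterministic, $n^1_e$ is nonzero on $[0,h_0]$. Put $S^m=\sum_eS^m_e$, so that $S^1\not\equiv0$. Summing \eqref{recursion} over $f$ gives
\begin{equation}\label{ring}
\int\varphi S^{m+1}d\omega=\int\frac{p\varphi}{q}\,\Gamma_NS^m\,d\omega,\qquad
\Gamma_N=\Gamma\,\frac{1-|z|^{2N}}{|1-z^N|^2}\ge\Gamma\,\frac{1-|z|^N}{1+|z|^N}.
\end{equation}
Let $\Lambda=\int\lambda\,d\omega$. By Lemma~\ref{lem:key}(c) and dominated convergence in the lower bound,
\[
\chi:=\Lambda^{-1}\int\lambda\ln\Gamma_N\,d\omega>0
\]
for all sufficiently large $N$.

Let $\omega_1,\omega_2,\dots$ be the Markov chain with initial density $\lambda/\Lambda$ and transition kernel $p/q$. It is stationary by Lemma~\ref{lem:key}(b). Iterating \eqref{ring} and applying Jensen's inequality gives
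\begin{equation}\label{growth}
\int|W|^2S^md\omega
=\Lambda\,\E\Big[\frac{S^1(\omega_1)}{\lambda(\omega_1)}\,|W(i\omega_m)|^2\prod_{n=1}^{m-1}\Gamma_N(\omega_n)\Big]
\ge c\,e^{\chi(m-1)},
\end{equation}
where $c=\Lambda\exp\big(\Lambda^{-1}\int\lambda\ln(S^1|W|^2/\lambda)\,d\omega\big)$.

To see that $c>0$, note that $\lambda\le C/(1+\omega^2)$ and $|W|\ge|G|/N$. Also, by Lemma~\ref{lem:transport}, $e^{-i\omega\ell}S^1(\omega)$ is the boundary value of a nonzero bounded analytic function on the right half-plane. Hence $\int|\ln S^1|(1+\omega^2)^{-1}d\omega<\infty$ \cite{duren}.

Let $\delta_m(t)=\E\sum_j|y^m_j(t)-y^m_{j+1}(t)|^2$. Orthogonality of the links gives $\int_0^\infty\delta_m\,dt\ge\int|W|^2S^md\omega$. By \eqref{crude}, there is $L$ such that $\int_{Lm}^\infty\delta_m\,dt\le1$ for all $m\ge1$. Orthogonality of the orders and \eqref{growth} now give
\[
\int_0^{Lm}\E\sum_j|y_j-y_{j+1}|^2\,dt\ge c\,e^{\chi(m-1)}-1.
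\]
The mean-square disagreement therefore grows exponentially along a sequence of times.
\end{proof}

For the converse we need a small-gain condition that does not involve the graph. A \emph{weight} is a function
\[
U(\omega)=1-\int_{(0,\ell]}\psi_r(\omega)\,\rho(dr)\qquad\text{with }\inf U>0,
\]
where $\rho$ is a finite nonnegative measure. When (A2) is not assumed, $\ell$ may be any positive number.

\begin{lemma}[Weighted small-gain condition]\label{lem:gain}
Suppose that a controller and a weight satisfy, for some $\varepsilon>0$,
\begin{equation}\label{SG}
U-|G|^2\cP U\ge\varepsilon\min(\omega^2,1)\qquad\text{for all }\omega.
\end{equation}
Then the controller is mean-square string stable. Under (A2), it achieves exponential consensus on every network satisfying (A3).
\end{lemma}
\begin{proof}
Since $QU\le U\le1$, we have $Q^n1\le1/\inf U$. This proves string stability.

The left side of \eqref{SG} equals $(1-|z|^2)U-|G|^2pU$. Hence $|z|<1$ for $\omega\ne0$, and every network is mean-stable. The function $|z(i\omega)|^2$ is smooth and even, so $1-|z|^2\le C\min(\omega^2,1)$. There is therefore $\vartheta\in(0,1)$ with
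\begin{equation}\label{contract}
|G|^2pU\le\vartheta\,(1-|z|^2)\,U.
\end{equation}

\emph{Step 1: a resolvent inequality.} Fix a strongly connected component $\mathcal C$ that contains a link. The corresponding block of $H(0)$ is irreducible and substochastic. Its left Perron vector $\pi>0$ satisfies $\sum_{f^-=l}\pi_{f^+}a_f\le\pi_l$, where the sum runs over links inside $\mathcal C$. For $j,l\in\mathcal C$,
\[
R_{lj}-I_{lj}=z\sum_{l'\in\mathcal C}H_{ll'}R_{l'j}.
\]
For $\re s\ge0$, $s\ne0$, the Cauchy--Schwarz inequality gives $\sum_{l\in\mathcal C}\pi_l|R_{lj}-I_{lj}|^2\le|z|^2\sum_{l\in\mathcal C}\pi_l|R_{lj}|^2$. Equivalently,
\begin{equation}\label{resolvent}
(1-|z|^2)\sum_{l\in\mathcal C}\pi_l|R_{lj}|^2\le\pi_j\,(2\re R_{jj}-1).
\end{equation}

\emph{Step 2: signals that return around a cycle.} By (A3), the impulse response of $R_{jj}-1$ vanishes before time $2\ell$. It is bounded, since $R-I=MH\,GR$. The Fourier transform of $US^m_e$ is supported in $[-2\ell,2\ell]$. Therefore
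\[
\int US^m_e\,\big(R_{jj}(\sigma+i\omega)-1\big)\,d\omega=0\qquad\text{for }\sigma>0.
\]
By \eqref{resolvent}, $2\re R_{jj}-1\ge0$. Letting $\sigma\downarrow0$ in Fatou's lemma yields
\begin{equation}\label{return}
\int US^m_e\,(2\re R_{jj}(i\omega)-1)\,d\omega\le\int US^m_e\,d\omega.
\end{equation}

\emph{Step 3: contraction.} Define $\mathcal E^m_{\mathcal C}=\sum_e\pi_{e^+}a_e\int US^m_e\,d\omega$, summed over the links inside $\mathcal C$. Apply \eqref{recursion} with $\varphi=U$, and then \eqref{contract}--\eqref{return}. A link $e$ inside $\mathcal C$ contributes to $\mathcal E^{m+1}_{\mathcal C}$ at most
\[
\vartheta a_e^2\int US^m_e\,(1-|z|^2)\sum_{l\in\mathcal C}\pi_l|R_{le^+}|^2\,d\omega
\le\vartheta\,\pi_{e^+}a_e\int US^m_e\,d\omega.
\]
These contributions sum to at most $\vartheta\mathcal E^m_{\mathcal C}$.

Now partition all links into classes. The links inside one component form a class. Every other link forms its own class, with energy $\int US^m_e\,d\omega$. Each function $q|GR_{lj}|^2$ is bounded, because the pole at $0$ is at most simple and $q=O(\omega^2)$. Also $R_{f^-e^+}=0$ unless $f^-$ can be reached from $e^+$. Thus the vector of class energies satisfies $\mathcal E^{m+1}\le\mathsf T\mathcal E^m$ for a nonnegative triangular matrix $\mathsf T$ with diagonal entries $0$ or $\vartheta$. Consequently
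\[
\E\|n^m_e\|_2^2\le C\vartheta_1^m\qquad\text{for some }\vartheta_1<1.
\]

\emph{Step 4: convergence.} For $0<\eta<1$, H\"older's inequality and \eqref{crude} give
\[
\E\int_0^\infty e^{\eta\alpha t}|n^m_e|^2dt\le(C\vartheta_1^m)^{1-\eta}(C^{2m}/\alpha)^\eta.
\]
This is summable in $m$ when $\eta$ is small. By orthogonality, $n_e=\sum_mn^m_e$ satisfies $\E\int_0^\infty e^{\eta\alpha t}|n_e|^2dt<\infty$. Put
\[
x_\infty=\lim_{t\to\infty}y^0_l(t)+\sum_ea_e(\Phi_\infty)_{le^+}\int_0^\infty n_e\,dt.
\]
By Lemma~\ref{lem:mean}, this does not depend on $l$. That lemma, \eqref{expansion} and the Cauchy--Schwarz inequality give $|y_l(t)-x_\infty|\le Ze^{-\eta\alpha t/2}$ with $\E Z^2<\infty$. Exponential consensus follows from $\gamma\dot x_l=y_l-x_l$.
\end{proof}

\begin{theorem}\label{th:reorder}
Assume (A1) and let the delay reorder. For every $\gamma>0$ there is a controller $(K,\gamma)$ that is mean-square string stable. Under (A2) it can be chosen to achieve exponential consensus on every network satisfying (A3), whatever its size, weights and offsets.
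\end{theorem}
\begin{proof}
If $X_r<0$ has positive probability, so does $X_{r/n}<0$, because $X_r$ is a sum of $n$ variables distributed as $X_{r/n}$. Hence $\E|X_r|>r$ for some $r\in(0,\ell]$. Put $U=1-\eta\psi_r$ with $0<\eta\le1/4$. Both $\psi_r$ and $\cP\psi_r$ are at most $C\min(\omega^2,1)$. By Lemma~\ref{lem:key}(a), we can fix $\eta$ so small that
\begin{equation}\label{slack}
\int\ln\frac{U}{\cP U}\,\frac{d\omega}{\omega^2}=\eta\pi(\E|X_r|-r)+O(\eta^2)>0.
\end{equation}

We approximate $U/\cP U$ from below by a rational function. Let $v=\omega^2/(1+\omega^2)$ and write $U/\cP U=1+v\,g(v)$. By \eqref{psi}, $g$ is bounded and continuous on $[0,1)$. Also $g(v)\ge-1/(2v)$, since $U/\cP U\ge1/2$. For $n\ge8$, use a continuous cutoff on $[1-1/n,1]$ to pass from $g$ to $-1/(2v)$. This gives a function $\tilde g_n$ that is continuous on $[0,1]$, equals $g$ on $[0,1-1/n]$, and lies between $-1/(2v)$ and $g$. Choose a polynomial $g_n$ with
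\[
\tilde g_n-2/n\le g_n\le\tilde g_n-1/n,
\]
and set $\Psi_n=1+v\,g_n(v)$. Then
\[
\tfrac14\le\Psi_n\le\frac U{\cP U}-\frac vn,\qquad |\ln\Psi_n|\le Cv,\qquad \Psi_n\to\frac U{\cP U}\ \text{pointwise},
\]
with $C$ independent of $n$. By \eqref{slack} and dominated convergence, we can fix $n$ with $\int\omega^{-2}\ln\Psi_n\,d\omega>0$.

Spectral factorization gives $\Psi_n=|G_0(i\omega)|^2$, where $G_0$ is real rational, proper, stable and minimum phase, with $G_0(0)=1$. By Lemma~\ref{lem:bode}, $b=G_0'(0)>0$. Let $G=G_0/(1+bs)$. This function is stable and strictly proper, with $G(0)=1$ and $G'(0)=0$. Moreover $U-|G|^2\cP U\ge v/(2n)$, which gives \eqref{SG}.

It remains to realize $G$. Write $G=\mathsf n/\mathsf d$ with $\mathsf d$ Hurwitz. Then $\mathsf d-\mathsf n=s^2\mathsf m$ for a polynomial $\mathsf m$ of degree $\deg\mathsf d-2$. The compensator $K=\mathsf n/((1+\gamma s)\mathsf m)$ is proper and gives this $G$ in \eqref{G}. The characteristic polynomial of the local loop divides $(1+\gamma s)\mathsf d$, so the loop is internally stable. Lemma~\ref{lem:gain} completes the proof.
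\end{proof}

When the delay rate is bounded, as in \cite{nair}, the compensator can be a constant.

\begin{theorem}\label{th:pd}
Assume (A1). Let the delay reorder and have Lipschitz paths with $|\dot\theta|\le d$. For every $\gamma>0$ there is $k_0$ such that every constant gain $K=k\ge k_0$ has the properties stated in Theorem~\ref{th:reorder}.
\end{theorem}
\begin{proof}
By stationarity and Fubini's theorem, $Y=\lim_{r\to0}X_r/r=1-\dot\theta(0)$ exists almost surely. Since $|X_r|\le(1+d)|r|$, we have $\E Y=1$. Reordering means that $Y<0$ with positive probability. Hence $\E|Y|>1$ and $\operatorname{Var}Y>0$.

\emph{Step 1: a sublinear function that increases under $\cP$.} For $\beta\in[1/2,1]$ define
\[
V_\beta(\omega)=\int_0^\ell\psi_r(\omega)\,\frac{1-r/\ell}{r^{1+\beta}}\,dr.
\]
By \eqref{psi},
\begin{equation}\label{drift}
D_\beta(\omega):=\cP V_\beta-V_\beta=\int_0^\ell\E[\cos\omega r-\cos\omega X_r]\,\frac{1-r/\ell}{r^{1+\beta}}\,dr.
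\end{equation}
The expectation is bounded in modulus by $C\min(\omega^2r^2,1)$. Put $m_\beta(\omega)=\min(\omega^2,|\omega|^\beta)$. By dominated convergence, $D_\beta/m_\beta$ extends continuously to the compact set $(\beta,\omega)\in[1/2,1]\times[0,\infty]$; near $\omega=\infty$, first substitute $t=\omega r$. Its values at $\omega=0$ and $\omega=\infty$ are, respectively,
\[
\frac12\int_0^\ell\operatorname{Var}(X_r)\,\frac{1-r/\ell}{r^{1+\beta}}\,dr
\qquad\text{and}\qquad
(\E|Y|^\beta-1)\int_0^\infty\frac{1-\cos t}{t^{1+\beta}}\,dt.
\]
Both are positive at $\beta=1$.

Now let $0<\omega<\infty$. The expansion
\[
\E e^{i\omega X_r}=1+i\omega r-\tfrac12\omega^2r^2\E Y^2+o(r^2)
\]
shows that the probability measure $\cP(\omega,\cdot)$ has mean $\omega$ and variance $\omega^2\operatorname{Var}Y>0$. The function $V_1$ is strictly convex, since $V_1''(\omega)=(1-\cos\omega\ell)/(\ell\omega^2)$. Jensen's inequality gives $D_1(\omega)>0$. By compactness and evenness, there are $\beta\in[1/2,1)$ and $c>0$ such that
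\[
D_\beta\ge2c\,m_\beta\qquad\text{on }\mathbb R.
\]

\emph{Step 2: the weight.} The part of \eqref{drift} with $r<\delta$ is at most $C\omega^2\delta^{2-\beta}$ in modulus. For a sufficiently small constant $c_1>0$, this is at most $c\,m_\beta(\omega)$ whenever $\delta\max(1,|\omega|)\le c_1$. Put $\bar\omega=4k\gamma$ and $\delta=c_1/\bar\omega$. Take $k$ large enough that $\bar\omega\ge1$, $\delta<\ell$ and $k\gamma^2\ge1$. Define
\[
U(\omega)=1-\frac{\delta^\beta}8\int_\delta^\ell\psi_r(\omega)\,\frac{1-r/\ell}{r^{1+\beta}}\,dr.
\]
Then $1/2\le U\le1$. With $c_2>0$ independent of $k$,
\[
U-\cP U\ge c_2k^{-\beta}\min(\omega^2,1)\qquad\text{for }|\omega|\le\bar\omega.
\]

\emph{Step 3: the gain.} For $K=k$ the local loop is stable, and
\begin{equation}\label{pdgain}
|G(i\omega)|^{-2}=1+\frac{\omega^2(\omega^2-2k)}{k^2(1+\gamma^2\omega^2)}\ge1-\frac{C_\gamma}k\min(\omega^2,1),
\end{equation}
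where $C_\gamma=2\max(1,\gamma^{-2})$. For $|\omega|\le\bar\omega$ it follows that
\[
|G|^{-2}U-\cP U\ge(c_2k^{-\beta}-C_\gamma k^{-1})\min(\omega^2,1).
\]
Since $\beta<1$, the coefficient is positive for all large $k$. Also $|G|$ is bounded away from zero on this interval. For $|\omega|\ge\bar\omega$, the equality in \eqref{pdgain} gives $|G|^2\le1/4$, so $U-|G|^2\cP U\ge1/4$. Thus \eqref{SG} holds, and Lemma~\ref{lem:gain} applies.
\end{proof}

Since all long rings satisfy (A3), the three theorems combine as follows.

\begin{corollary}\label{cor}
Under (A1) and (A2), the following are equivalent.
\begin{itemize}
\item[(i)] The delay reorders.
\item[(ii)] One controller achieves exponential consensus on every network satisfying (A3).
\item[(iii)] One controller achieves mean-square consensus on directed rings with $c_e=0$ of infinitely many sizes.
\item[(iv)] Some controller is mean-square string stable.
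\end{itemize}
If the paths are Lipschitz with $|\dot\theta|\le d$, then (i) says that $\dot\theta(0)>1$ with positive probability, and $K$ can be taken constant. The equivalence of (i) and (iv) does not need (A2).
\end{corollary}

\section{Examples}
The examples below are verified analytically.

\paragraph{The threshold in the delay rate.}
Let $\Pi$ be a homogeneous Poisson point process on $\mathbb R$, let $d>0$, and set
\[
\theta(t)=\ell+d\min\big(\ell/2,\ \mathrm{dist}(t,\Pi)\big).
\]
This process has memory $\ell$ and slopes $0$ and $\pm d$, and every network satisfies (A3). If $d\le1$, every controller fails in mean square on all long rings. If $d>1$, one proportional-derivative law achieves exponential consensus on every network.

\paragraph{The gains of \cite{nair}.}
Take $K=1$ and $\gamma=5$. Let $\theta$ be any stationary process with continuous paths, memory $1/40$ s, and $\theta(0)$ uniform on $[1,7]$ s. Such a process is obtained by applying a scaled normal distribution function to the increment of a Brownian motion over $[t-1/40,t]$.

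Assumption (A2) also holds with $\ell=1$, and then every network satisfies (A3). Use the weight
\[
U=0.1+0.9\,F,\qquad F(\omega)=\frac{\sin^2(\omega/2)}{(\omega/2)^2}=1-2\int_0^1\psi_r(\omega)(1-r)\,dr.
\]
The density of $p(\omega,\cdot)$ is at most $q/(40\pi)$, and $\int F\,d\omega=2\pi$. Hence $pU\le0.15\,q$, and
\[
\frac{\cP U}U\le1-q\Big(1-\frac{0.15}U\Big),\qquad
q=1-\frac{\sin^23\omega}{9\omega^2}\ge\frac{3\omega^2}{1+3\omega^2}.
\]
Together with \eqref{pdgain}, this gives the bounds in Table~\ref{tab}, which imply \eqref{SG}. These gains therefore achieve exponential consensus on every network.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Range & $U$ & $\cP U/U$ & $|G|^{-2}$\\ \hline
$|\omega|\le\sqrt2$ & $\ge0.85$ & $\le1-2.4\omega^2/(1+3\omega^2)$ & $\ge1-2\omega^2/(1+25\omega^2)$\\ \hline
$\sqrt2\le|\omega|\le4$ & $\ge0.28$ & $<1$ & $\ge1$\\ \hline
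$|\omega|\ge4$ & $\ge0.1$ & $\le1.5$ & $\ge1.55$\\ \hline
\end{tabular}
\caption{Verification of the weighted small-gain condition}
\label{tab}
\end{table}

\paragraph{Discarding stale messages.}
In the previous example, suppose that each receiver keeps only the most recently sent message that it has seen. The effective delay becomes
\[
\theta^*(t)=\min_{0\le r\le6}\big(r+\theta(t-r)\big)\le\theta(t).
\]
This process satisfies (A1) and (A2) and preserves order. The data used are never older than before, yet by Theorem~\ref{th:order} mean-square consensus is lost on all long rings.

\paragraph{Freezing the delay.}
Replace the delay by its mean of $4$ s, and consider the ring of three spacecraft contained in the example of \cite{nair}. Put
\[
w(s)=\frac1{G(s)}-1=\frac{s^2}{1+5s}=\frac s5-\frac1{25}+\frac1{25(1+5s)}.
\]
On the disc $|s-i\pi/6|\le0.1$ we have $|1+5s|\ge2.3$ and $|w|\le0.17$. The map $s\mapsto i\pi/6-\frac14\ln(1+w(s))$ therefore sends the disc into itself. It has a fixed point $s_0$, at which $z(s_0)=e^{-2\pi i/3}$.

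If $\re s_0\le0$, then $\re w(s_0)\le-0.022$, so $|1+w(s_0)|<1$. The fixed-point equation would then give $\re s_0>0$, a contradiction. Hence $\re s_0>0$, and the mode \eqref{mode} diverges. The bound of about $9.6$ s reported in \cite{nair} thus does not guarantee consensus for all delays below it.

\section{Summary and Conclusions}
For the relative law \eqref{law} over independent stationary links with finite memory, a controller that achieves mean-square consensus on all networks satisfying (A3) exists exactly when the links reorder messages. Order-preserving links leave the measure in Bode's integral invariant, so no compensator in this class avoids amplification. Any amount of reordering removes the obstruction, and a proportional-derivative law is then enough if the delay rate is bounded.

The controller depends on the law of the delay, the convergence rate may depend on the network, and the formation comes to rest. The impossibility theorem concerns mean-square convergence in MRP coordinates. Whether an order-preserving delay can allow almost sure consensus on networks of every size is not decided here.

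\begin{thebibliography}{99}
\bibitem{ren} W. Ren and E. Atkins, ``Distributed multi-vehicle coordinated control via local information exchange,'' \emph{Int. J. Robust Nonlinear Control}, Vol.~17, 2007.
\bibitem{tegling} E. Tegling, B. Bamieh and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, 2023; arXiv:2203.11708.
\bibitem{middleton} R. H. Middleton, ``Trade-offs in linear control system design,'' \emph{Automatica}, Vol.~27, 1991.
\bibitem{seiler} P. Seiler, A. Pant and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Automatic Control}, Vol.~49, 2004.
\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
\bibitem{munz} U. M\"unz, A. Papachristodoulou and F. Allg\"ower, ``Delay robustness in consensus problems,'' \emph{Automatica}, Vol.~46, 2010.
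\bibitem{abdessameud} A. Abdessameud, I. G. Polushin and A. Tayebi, ``On the synchronization of second-order nonlinear systems with communication constraints,'' arXiv:1505.01246.
\bibitem{hansson} J. Hansson and E. Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226.
\bibitem{nair} S. Nair and K. Subbarao, ``Attitude control of spacecraft formations subject to distributed communication delays,'' arXiv:1707.01185.
\bibitem{kao} C.-Y. Kao and A. Rantzer, ``Stability analysis of systems with uncertain time-varying delays,'' \emph{Automatica}, Vol.~43, 2007.
\bibitem{qin1} W. B. Qin, M. M. Gomez and G. Orosz, ``Stability and frequency response under stochastic communication delays with applications to connected cruise control design,'' \emph{IEEE Trans. Intelligent Transportation Systems}, Vol.~18, 2017.
\bibitem{qin2} W. B. Qin and G. Orosz, ``Scalable stability analysis on large connected vehicle systems subject to stochastic communication delays,'' \emph{Transportation Research Part C}, Vol.~83, 2017.
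\bibitem{aguilera} F. Aguilera, V. Jaque, A. A. Peters and A. I. Maass, ``Expected string stability of human-led vehicle platoons under stochastic communication delays,'' arXiv:2606.06406.
\bibitem{vargas} F. J. Vargas, M. A. Gordon, A. A. Peters and A. I. Maass, ``On stochastic string stability with applications to platooning over additive noise channels,'' arXiv:2403.05718.
\bibitem{atay} F. M. Atay, ``Distributed delays facilitate amplitude death of coupled oscillators,'' \emph{Physical Review Letters}, Vol.~91, 2003.
\bibitem{michiels} W. Michiels, V. Van Assche and S.-I. Niculescu, ``Stabilization of time-delay systems with a controlled time-varying delay and applications,'' \emph{IEEE Trans. Automatic Control}, Vol.~50, 2005.
\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``On a variational formula for the principal eigenvalue for operators with maximum principle,'' \emph{Proc. Natl. Acad. Sci. USA}, Vol.~72, 1975.
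\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
\bibitem{gls} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\end{thebibliography}

\end{document}
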